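# Sharp block dependence of fixed-parameter block proximal sweeps on a nonseparable Hölder smooth term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block coordinate descent for $f+h$, where $f$ has a Lipschitz–Hölder gradient and is linearized by finite differences, while the nonseparable convex term $h$ is kept exact in each subproblem. We assume that $\nabla h$ is Hölder continuous with exponent $\beta\in(0,1)$, that each sweep visits the $q$ blocks once, and that the regularization parameter is constant. With random orders and a suitable parameter, a gradient of norm at most $\epsilon$ is reached in
$$O\Big(q^{\frac{1-\beta}{2\beta(1+\beta)}}\,\epsilon^{-\frac{1+\beta}{\beta}}\Big)$$
expected sweeps. Both exponents are sharp for the method without second-order terms. For $q\ge10$, small $\epsilon$ and every value of the parameter, we construct one convex function that requires this many sweeps under every sequence of orders. Its block size depends only on $\beta$. The cyclic order requires the larger factor $q^{(1-\beta)/(2\beta)}$.

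**Keywords:** coordinate descent methods; worst-case complexity; nonseparable composite minimization; Hölder gradient; random permutations.

**AMS Subject Classification:** 90C30; 90C25; 65K05; 90C60.

## 1 Introduction

We study the problem
$$\text{Minimize } F(x):=f(x)+h(x)\ \text{ subject to } x\in\mathbb R^n, \tag{1.1}$$
where the variables are split into $q$ blocks, $f$ is differentiable and possibly nonconvex, and $h$ is a convex function that may couple all the blocks. Block coordinate descent (BCD) methods change one block at a time. A *sweep* visits every block once, so the usefulness of the decomposition depends on how the number of sweeps grows with $q$.

In [1], Amaral proposed a cyclic BCD method for (1.1) whose subproblems contain a finite-difference model of $f$, the exact function $h$, and a quadratic regularization. When $\nabla f$ is the sum of a Lipschitz map and a $\beta$-Hölder map, the method produces a small step within $O(\epsilon^{-(1+\beta)/\beta})$ sweeps, with a constant that contains $q^{1/\beta}$. Random block selection is proposed there as future work. For an arbitrary nonseparable $h$, a small step does not imply stationarity (Remark 1). We therefore assume that $\nabla h$ is $\beta$-Hölder continuous. This holds for the penalty $\|\Phi x\|_{1+\beta}^{1+\beta}$ in the problem that motivates [1].

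In [5], Chorobura and Necoara analyzed random and cyclic proximal steps on a nonseparable term. They require that term to be twice continuously differentiable, which excludes this penalty. Block methods based on gradient models were studied under Hölder continuity in [2, 6, 7]. When the block Hölder constants are comparable to the global one, the descent estimate of Maia and Gutman [7] for independent sampling gives work equivalent to $O(q^{(1-\beta)/(2\beta)}\epsilon^{-(1+\beta)/\beta})$ sweeps. For quadratics, a polynomial gap between cyclic and random selection was proved in [9]. To our knowledge, the sharp dependence on $q$ for proximal steps on a nonseparable Hölder smooth term was not known.

In this work, we determine this dependence for sweeps with a constant regularization parameter $\sigma$. Let $H$ be the Hölder constant of $\nabla h$, let $\Delta\ge F(x^0)-\inf F$, and put
$$P=q^{\frac{1-\beta}{2\beta(1+\beta)}},\qquad T=\Delta H^{\frac1\beta}\epsilon^{-\frac{1+\beta}{\beta}},\qquad \tau=\sigma H^{-\frac1\beta}\epsilon^{\frac{1-\beta}{\beta}},$$
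$$\Gamma(\tau)=\tau+\min\{P^2/\tau,\ P^{1+\beta}\}. \tag{1.2}$$
Consider $f=0$ and subproblems without second-order terms. Suppose that $q\ge10$, that $\tau\ge1$, and that $T$ and the block sizes exceed constants depending only on $\beta$. We prove that the worst-case expected number of sweeps with random orders is $\Theta(\Gamma(\tau)T)$, and that no rule for choosing the orders does better (Theorems 2 and 3). The best parameter is $\tau\asymp P$, which gives $\Theta(PT)$ sweeps. The same factor $P$ suffices for nonconvex $f$ and finite differences (Theorem 1).

**Table 1.** Number of sweeps divided by $T$, for the best constant $\sigma$, in the setting above.

| Treatment of $h$ | Order | Bound | For $\beta=1/2$ |
|---|---|---|---|
| exact | cyclic | $\Omega(P^{1+\beta})$ | $\Omega(q^{1/2})$ |
| exact | random, which is optimal | $\Theta(P)$ | $\Theta(q^{1/3})$ |
| linearized | random | $O((\log q)^{\frac{1-\beta}{2\beta}})$ | $O(\sqrt{\log q})$ |

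Thus, in the worst case, keeping $h$ exact is polynomially slower than linearizing it. Theorem 5 gives a weaker lower bound that allows varying parameters, arbitrary block sequences and scalar blocks.

Section 2 contains two auxiliary facts about convex functions. Section 3 describes the method and estimates one sweep. Section 4 proves the upper bounds, Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2 Notation and auxiliary results

Norms are Euclidean. We write $[q]=\{1,\dots,q\}$ and $I_n=[U_1,\dots,U_q]$ with $U_i\in\mathbb R^{n\times n_i}$. The vector $\mathbf 1_S$ is the indicator of $S\subseteq[q]$, and $\mathbf 1=\mathbf 1_{[q]}$. The canonical vectors are $e_l$.

Throughout, $\beta\in(0,1)$ and $p=(1+\beta)/\beta>2$, so that
$$P^\beta=q^{\frac12-\frac1p},\qquad P^{1+\beta}=q^{\frac p2-1}.$$
The letters $c,C$ denote positive constants that depend only on $\beta$ and may change between occurrences. For a differentiable function $\phi$, let
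$$D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$

The first lemma is the standard cocoercivity inequality. It applies whenever $h$ is convex and $\nabla h$ is $\beta$-Hölder with constant $H$.

**Lemma 1.** *Let $h$ be convex and differentiable, with $D_h(y,x)\le\frac H{1+\beta}\|y-x\|^{1+\beta}$ for all $x,y$. Then*
$$D_h(y,x)\ge\frac{\|\nabla h(y)-\nabla h(x)\|^p}{pH^{1/\beta}}. \tag{2.1}$$

*Proof.* For every $d$,
$$0\le D_h(y+d,x)\le D_h(y,x)+\langle\nabla h(y)-\nabla h(x),d\rangle+\tfrac H{1+\beta}\|d\|^{1+\beta}.$$
Minimize the right-hand side over $d$. □

The second lemma is a finite version of the extension theorem of Azagra, Le Gruyer and Mudarra [3]. We include a proof, using their formula, because we also need a lower bound on the extension.

**Lemma 2.** *Let $(x_\nu,F_\nu,g_\nu)$ be finitely many triples such that, for all $\nu,\nu'$,*
$$F_{\nu'}-F_\nu-\langle g_\nu,x_{\nu'}-x_\nu\rangle\ge\tfrac1p\|g_{\nu'}-g_\nu\|^p. \tag{2.2}$$
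*Then there is a convex function $h$ whose gradient is $\beta$-Hölder with constant $3$, and such that*
$$h(x_\nu)=F_\nu,\qquad \nabla h(x_\nu)=g_\nu,\qquad \inf h\ge\min_\nu\big(F_\nu-\|g_\nu\|^p/p\big).$$

*Proof.* Put
$$\ell_\nu(x)=F_\nu+\langle g_\nu,x-x_\nu\rangle,\qquad \hat\ell_\nu(x)=\ell_\nu(x)+\tfrac1{1+\beta}\|x-x_\nu\|^{1+\beta},$$
and let $h$ be the convex envelope of $\min_\nu\hat\ell_\nu$. Young's inequality and (2.2) give $\ell_\nu\le\hat\ell_{\nu'}$ for all $\nu,\nu'$. Hence $\ell_\nu\le h\le\hat\ell_\nu$, which proves the interpolation. The lower bound follows from $\min\hat\ell_\nu=F_\nu-\|g_\nu\|^p/p$.

The parallelogram law, with the concavity and subadditivity of $t^{(1+\beta)/2}$, gives
$$\hat\ell_\nu(x+d)+\hat\ell_\nu(x-d)-2\hat\ell_\nu(x)\le\tfrac2{1+\beta}\|d\|^{1+\beta}.$$
This inequality passes to the minimum by choosing an index active at $x$. It passes to the convex envelope by shifting every point of a convex combination by $\pm d$. Since $h$ is convex, it follows that $h$ is differentiable and $D_h(x+d,x)\le\frac2{1+\beta}\|d\|^{1+\beta}$. Combining this with Lemma 1 gives the Hölder constant $2\beta^{-1/p}\le2e^{1/e}<3$. □

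## 3 BCD with quadratic regularization and arbitrary orders

We use the following assumptions.

**Assumption 1.** *There are $L,M\ge0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M\|x-y\|^\beta$ for all $x,y$.*

**Assumption 2.** *The function $h$ is convex, $\|\nabla h(x)-\nabla h(y)\|\le H\|x-y\|^\beta$ for all $x,y$ with $H>0$, and $F(x^0)-\inf F\le\Delta$.*

Let $\varphi_f(x,\lambda)$ be the vector of forward differences $(f(x+\lambda e_l)-f(x))/\lambda$.

**Algorithm 1.** Choose $x^0\in\mathbb R^n$, $\sigma>0$, $\lambda>0$ and $\overline B\ge0$. Set $k\leftarrow0$.

**Step 1.** Choose a permutation $\pi_k$ of $[q]$ and set $x^{k,0}=x^k$.

**Step 2.** For $j=1,\dots,q$, put $i=\pi_k(j)$ and choose a symmetric matrix $0\preceq B_{k,j}\preceq\overline BI$, depending only on $i$ and the preceding steps. Set $x^{k,j}=x^{k,j-1}+U_is_{k,j}$, where $s_{k,j}$ solves
$$\min_{s\in\mathbb R^{n_i}}\ \langle U_i^T\varphi_f(x^{k,j-1},\lambda),s\rangle+\tfrac12\langle B_{k,j}s,s\rangle+h(x^{k,j-1}+U_is)+\tfrac\sigma2\|s\|^2. \tag{3.1}$$

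**Step 3.** Set $x^{k+1}=x^{k,q}$, increase $k$, and return to Step 1.

Subproblem (3.1) is the one analyzed in [1]. A sweep uses $n+q$ values of $f$. By *random orders* we mean that the $\pi_k$ are independent and uniformly distributed. We estimate
$$k_\epsilon=\min\{k:\ \|\nabla F(x^k)\|\le\epsilon\}.$$

*Remark 1.* Some regularity of $h$ is necessary, as has been known since [11]. Take $f=0$, scalar blocks, and $h(x)=2|x_1-x_2|+|x_1+x_2|$. Both steps vanish at $(1,1)$, although the distance from $0$ to $\partial h(1,1)$ is $\sqrt2$. Thus the passage from blockwise to full stationarity in [1, Remark 3] needs an additional hypothesis.

For the rest of this section we use random orders, condition on everything preceding sweep $k$, and write $x_j=x^{k,j}$, $s_j=s_{k,j}$ and $\pi=\pi_k$. Steps within a sweep are orthogonal. Set
$$\rho^2=\mathbb E\sum_{j=1}^q\|s_j\|^2 .$$

Call an interval $W=\{a+1,\dots,b\}$ a *window* if $\sum_{j\in W}(q-j+1)^{-1}\le1$. Repeatedly taking the first half of the remaining positions, rounded up, partitions $[q]$ into
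$$J=\lfloor\log_2q\rfloor+1$$
windows. The first one is $W_1=\{1,\dots,\lceil q/2\rceil\}$.

The next lemma shows that the linearization errors over a window add up, in expectation, to no more than the error bound for one long step.

**Lemma 3.** *Suppose that $\|\nabla\phi(x)-\nabla\phi(y)\|\le\omega(\|x-y\|)$, where $\omega(t)=L't+M't^\beta$. For a window $W=\{a+1,\dots,b\}$, put $\rho_W^2=\mathbb E\sum_{j\in W}\|s_j\|^2$ and $v_j=\nabla\phi(x_{j-1})-\nabla\phi(x_a)$. Then*
$$\mathbb E\sum_{j\in W}\|U_{\pi(j)}^Tv_j\|^2\le\omega(\rho_W)^2, \tag{3.2}$$
$$\mathbb E\sum_{j\in W}D_\phi(x_j,x_{j-1})\le2\rho_W\,\omega(\rho_W). \tag{3.3}$$

*Proof.* Let $X=\|x_b-x_a\|$. By orthogonality, $\mathbb EX^2=\rho_W^2$ and $\|v_j\|\le\omega(X)$. The inequalities of Minkowski and Jensen give $\mathbb E\,\omega(X)^2\le\omega(\rho_W)^2$.

Given the first $j-1$ blocks, $v_j$ is fixed and $\pi(j)$ is uniform on $q-j+1$ blocks. Therefore
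$$\mathbb E\|U_{\pi(j)}^Tv_j\|^2\le\frac{\omega(\rho_W)^2}{q-j+1},$$
and summing gives (3.2). Next,
$$\sum_{j\in W}D_\phi(x_j,x_{j-1})=D_\phi(x_b,x_a)-\sum_{j\in W}\langle U_{\pi(j)}^Tv_j,s_j\rangle .$$
The first term is at most $X\omega(X)$. By the Cauchy–Schwarz inequality and (3.2), each of the two terms has expectation at most $\rho_W\omega(\rho_W)$. □

Subproblem (3.1) uses the gradient of $h$ after the step. We must therefore control
$$Y^2=\mathbb E\sum_{j\in W_1}\|\nabla h(x_j)-\nabla h(x_{j-1})\|^2 .$$
Hölder continuity alone gives $Y\le q^{(1-\beta)/2}H\rho^\beta$. Convexity and Lemma 3 divide this exponent of $q$ by $1+\beta$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and put $\delta=\sqrt n\,(L\lambda+M\lambda^\beta)$. Then*
$$Y\le2P^\beta H\rho^\beta, \tag{3.4}$$
$$\tfrac1{\sqrt2}\|\nabla F(x_0)\|\le(\sigma+\overline B+L)\rho+(M+H)\rho^\beta+Y+\delta, \tag{3.5}$$
$$\mathbb E[F(x_0)-F(x_q)]\ge(\sigma-2L)\rho^2-2J^{\frac{1-\beta}2}M\rho^{1+\beta}-\delta\rho+\frac{Y^p}{pH^{1/\beta}P^{1+\beta}}. \tag{3.6}$$

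*Proof.* Let $Z=\mathbb E\sum_{j\in W_1}\|\nabla h(x_j)-\nabla h(x_{j-1})\|^p$. Hölder's inequality gives
$$Y\le q^{\frac12-\frac1p}Z^{1/p}=P^\beta Z^{1/p}. \tag{3.7}$$
By (2.1) and (3.3), $Z\le2p(H\rho^\beta)^p$. Since $2p\le2^p$, this proves (3.4).

Put $i=\pi(j)$ and $\eta_j=U_i^T(\varphi_f(x_{j-1},\lambda)-\nabla f(x_{j-1}))$. Each entry of $\eta_j$ has absolute value at most $L\lambda+M\lambda^\beta$, so $\sum_j\|\eta_j\|^2\le\delta^2$. The optimality condition for (3.1) is
$$U_i^T\big(\nabla f(x_{j-1})+\nabla h(x_j)\big)=-(B_{k,j}+\sigma I)s_j-\eta_j. \tag{3.8}$$
Consequently,
$$\begin{aligned}-U_i^T\nabla F(x_0)={}&(B_{k,j}+\sigma I)s_j+\eta_j+U_i^T\big(\nabla F(x_{j-1})-\nabla F(x_0)\big)\\&+U_i^T\big(\nabla h(x_j)-\nabla h(x_{j-1})\big).\end{aligned}$$
Apply the norm $(\mathbb E\sum_{j\in W_1}\|\cdot\|^2)^{1/2}$. Each $\pi(j)$ is uniform on $[q]$, so the left-hand side has norm at least $\|\nabla F(x_0)\|/\sqrt2$. The triangle inequality and (3.2) for $\phi=F$ give (3.5).

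Equation (3.8) also yields
$$F(x_{j-1})-F(x_j)\ge\sigma\|s_j\|^2-\|\eta_j\|\|s_j\|-D_f(x_j,x_{j-1})+D_h(x_{j-1},x_j).$$
Apply (3.3) to $f$ on the $J$ windows. Since $\sum_W\rho_W^2=\rho^2$,
$$\mathbb E\sum_{j=1}^qD_f(x_j,x_{j-1})\le2L\rho^2+2J^{\frac{1-\beta}2}M\rho^{1+\beta}.$$
By (2.1), the terms $D_h(x_{j-1},x_j)$ have expected sum at least $Z/(pH^{1/\beta})$. Summing over $j$ and using (3.7) proves (3.6). □

## 4 Convergence and complexity analysis

We use the following observation twice. Suppose that the conditional expected decrease in a sweep is at least $d>0$ whenever $\|\nabla F(x^k)\|>\epsilon$. Summing up to $\min\{k_\epsilon,N\}$ and letting $N\to\infty$ gives
$$\mathbb E\,k_\epsilon\le\Delta/d. \tag{4.1}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $K=J^{(1-\beta)/2}M+P^\beta H$. Run Algorithm 1 with random orders and*
$$\sigma\ge\max\big\{8L,\ \overline B,\ (64K)^{\frac1\beta}\epsilon^{-\frac{1-\beta}\beta}\big\},\qquad \sqrt n\,(L\lambda+M\lambda^\beta)\le\frac\epsilon{32}.$$
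*Then $\mathbb E\,k_\epsilon\le256\,\sigma\Delta/\epsilon^2$. For the smallest admissible $\sigma$,*
$$\mathbb E\,k_\epsilon\le C\Delta\Big[(L+\overline B)\epsilon^{-2}+\big(J^{\frac{1-\beta}{2\beta}}M^{\frac1\beta}+PH^{\frac1\beta}\big)\epsilon^{-\frac{1+\beta}\beta}\Big]. \tag{4.2}$$

*Proof.* Put $\rho_*=\epsilon/(8\sigma)$. The choice of $\sigma$ gives $K\rho_*^\beta\le\epsilon/64$. If $\rho\le\rho_*$, then (3.4) and (3.5) imply
$$\tfrac1{\sqrt2}\|\nabla F(x^k)\|\le\tfrac{17}8\sigma\rho_*+3K\rho_*^\beta+\delta\le\tfrac{22}{64}\epsilon .$$
Hence $\|\nabla F(x^k)\|>\epsilon$ implies $\rho>\rho_*$. In that case each of $2L\rho^2$, $2K\rho^{1+\beta}$ and $\delta\rho$ is at most $\sigma\rho^2/4$. By (3.6), the expected decrease is at least $\sigma\rho^2/4\ge\epsilon^2/(256\sigma)$. Apply (4.1). □

For $f=0$ we can also describe smaller values of the parameter.

**Theorem 2.** *Let Assumption 2 hold, with $f=0$, $\overline B=0$ and $\tau\ge1$. With random orders, $\mathbb E\,k_\epsilon\le C\,\Gamma(\tau)\,T$.*

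*Proof.* Put $d_0=\epsilon^pH^{-1/\beta}=\Delta/T$. Then $\epsilon^2/\sigma=d_0/\tau$ and $\sigma(\epsilon/H)^{2/\beta}=\tau d_0$. Suppose that $\|\nabla h(x^k)\|>\epsilon$, and let $d$ be the expected decrease. By (3.6),
$$d\ge\sigma\rho^2+\frac{Y^p}{pH^{1/\beta}P^{1+\beta}} .$$
By (3.5), one of the following cases occurs.

1. If $\sigma\rho\ge\epsilon/5$, then $d\ge cd_0/\tau$.
2. If $H\rho^\beta\ge\epsilon/5$, then $d\ge c\tau d_0\ge cd_0/\tau$.
3. If $Y\ge\epsilon/5$, then (3.4) gives $\rho\ge c(\epsilon/H)^{1/\beta}/P$. Hence $d\ge cd_0\max\{\tau/P^2,\ P^{-1-\beta}\}$.

In all cases $d\ge cd_0/\Gamma(\tau)$. Apply (4.1). □

*Remark 2.* The factor $P$ comes from treating a nonseparable term exactly. If $f=0$, $\overline B=0$ and $h$ is block separable, a sweep is a full proximal step, and $k_\epsilon\le1+\tau T$. If instead $h$ is moved into $f$, then (4.2) applies with $M+H$ in place of $M$ and an arbitrarily small constant in place of $H$. This gives the last row of Table 1.

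## 5 Worst-case examples

In this section $f=0$ and $q\ge10$. Except in Theorem 5, we take $\overline B=0$. An *instance* is a pair $(h,x^0)$ satisfying Assumption 2. The main lower bound is the following.

**Theorem 3.** *Suppose that $n_i\ge2\lceil48/(1-\beta)\rceil+2$ for all $i$, and that $T\ge C$. For every $\sigma>0$ there is an instance such that, for every sequence of permutations,*
$$\|\nabla h(x^{k,j})\|>\epsilon\qquad\text{for all } k\le c\,\Gamma(\tau)T\text{ and all } j.$$

Since $\Gamma(\tau)\ge P$ for every $\tau>0$, the factor $P$ in (4.2) cannot be reduced. The instance does not depend on the permutations, so they may be chosen with full knowledge of $h$.

### 5.1 Reduction to interpolation

The rescaling $h\mapsto\epsilon a\,h(\cdot/a)$, with $a=(8\epsilon/H)^{1/\beta}$ and the corresponding changes of $\sigma$ and $\Delta$, preserves $T$ and $\tau$. We may therefore assume from now on that
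$$\epsilon=1,\qquad H=8 .$$
Then $\tau=8^{-1/\beta}\sigma$ and $T=8^{1/\beta}\Delta$. We also put $\gamma=2/\sqrt q$.

As in [4, 10], we prescribe the iterates first and interpolate afterwards. A *history* is the list of blocks visited so far. The empty history corresponds to $x^0$.

**Lemma 5.** *Fix $E\ge1$ and a collection of sequences of permutations. Suppose that, for every $N$, triples $(x_\nu,F_\nu,g_\nu)$ can be assigned to the histories of their first $N$ sweeps so that:*

1. *Condition (2.2) holds.*
2. *If $\nu$ ends with block $i$, its point differs from the preceding one by $U_is$, where $U_i^Tg_\nu=-\sigma s$.*
3. *We have $1<\|g_\nu\|\le C$ and $F_\nu\ge F_\emptyset-C(1+N/E)$.*

*If $T$ exceeds a constant depending only on $\beta$, there is an instance with $\|\nabla h(x^{k,j})\|>1$ for all these sequences, all $k\le cET$ and all $j$.*

*Proof.* Take $N=\lfloor cET\rfloor+1$ and apply Lemma 2. Condition 2 is the optimality condition for the strongly convex problem (3.1), so the algorithm follows the prescribed points. By condition 3, $h(x^0)-\inf h\le C(1+cT)$. This is at most $\Delta$ when $c$ is small and $T$ is large. □

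*Example 1.* Take all the triples from the linear function $-2x_1$, along its own iterates. The value falls by $4/\sigma$ per sweep, and both sides of (2.2) vanish. Lemma 5 applies with any $E$ such that $1\le E\le C\sigma$.

For any fixed $c_1>0$, the inequality $\sigma>c_1P$ implies that $\Gamma(\tau)$ is at most a constant times $\sigma$. Example 1 proves Theorem 3 in that range. It remains to treat $\sigma\le c_1P$, where $c_1\in(0,1]$ will depend only on $\beta$.

### 5.2 One function for all orders

Each block will contain a coordinate $u_i$ whose partial derivative is $-\gamma$, except immediately after a visit to that block, when it is zero. These coordinates never move, and they keep the gradient large. For a convex function to behave in this way, the current point must identify the last visited block. A counter $y_i$ in each block records the set visited during the sweep, and a label $z_i$ identifies the last member of that set.

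**Parameters.** Put
$$m=\Big\lceil\frac{48}{1-\beta}\Big\rceil,\qquad b=\lceil q^{2/m}\rceil,\qquad\Lambda=\frac{mb^2}{16},\qquad\mu=20(10\gamma)^p,$$
$$R=\frac{P^\beta\mu}\gamma,\qquad r=\frac{\Lambda\mu}\gamma,\qquad\vartheta=\frac{\sigma r^2}{\sigma r^2+\mu/50}.$$
Since $b\ge2$ and $q^{12/m}\le q^{(1-\beta)/4}\le P^\beta$, we have
$$q\mu\le CP^{-1-\beta},\qquad\sqrt q\,R\le C/P,\qquad\Lambda\ge12,\qquad\Lambda^3\le CP^\beta. \tag{5.1}$$
In particular, $\Lambda\vartheta\le50\sigma\Lambda^3\mu/\gamma^2\le C\sigma/P$. Choose $c_1$ so that
$$\Lambda\vartheta\le1/200. \tag{5.2}$$
Write block $i$ as $(u_i,Ry_i,rz_i)\in\mathbb R\times\mathbb R\times\mathbb R^{2m}$. Any additional coordinates of the points and gradients are zero.

**Labels.** Give a nonempty set $S\subseteq[q]$ the symbol $\star$ if $|S|\in\{1,q\}$. Otherwise give it the symbol $(|S|,\ \sum_{l\in S}l\bmod q)$.

There are at most $q^2\le b^m$ symbols. Represent them by distinct strings of $m$ digits in base $b$, and replace each digit $a$ by $m^{-1/2}(\cos(2\pi a/b),\sin(2\pi a/b))$. This defines unit vectors $\zeta(S)\in\mathbb R^{2m}$. Since $1-\cos(2\pi/b)\ge8/b^2$, distinct symbols have inner product at most $1-1/(2\Lambda)$. For distinct $i,j\in S$, it follows that
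$$j\in S_0\subseteq S,\quad S_0\ne S\setminus\{i\}\quad\Longrightarrow\quad\langle\zeta(S\setminus\{i\}),\zeta(S_0)\rangle\le1-\frac1{2\Lambda}. \tag{5.3}$$
Indeed, if $|S|=2$, then $S_0=S$, whose symbol is not $\star$. If $|S|\ge3$, equality of the symbols would force $S_0$ to omit exactly one element of $S$, and the sum would identify that element as $i$.

**Points.** For a history $\nu$, let $S_\nu$ be the set of blocks visited so far in the sweep containing its last step. A visit to block $i$ that produces the history $\nu$ makes the changes
$$y_i\leftarrow y_i+1,\qquad z_i\leftarrow\zeta(S_\nu)+\vartheta\big(z_i-\zeta(S_\nu)\big). \tag{5.4}$$
We say that block $i$ *stores* $S_\nu$ until its next visit.

Define $x^0$ by applying one preliminary sweep of (5.4), in the natural order, to $u=y=z=0$. This sweep is regarded as preceding every history, so $S_\emptyset=[q]$. At every $x_\nu$ we have $u=0$, $\|z_l\|\le1$, and $y-\mathbf 1_{S_\nu}\in\mathbb Z\mathbf 1$. By (5.2),
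$$\|z_l-\zeta(S_0)\|\le\frac1{100\Lambda}\quad\text{if block } l\text{ stores } S_0. \tag{5.5}$$

**Convex pieces.** Let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto $\mathbf 1^\perp$, and let $\psi(y)=\frac12\|\Pi y\|^2$. For $i\in S$, put
$$w_S=\frac{|S|}q-\frac14,\qquad v_{S,i}=\Pi\mathbf 1_S+w_S\Big(e_i-\frac1{q-1}\sum_{l\ne i}e_l\Big),$$
$$A_{S,i}(y)=\psi(\mathbf 1_S)+\langle v_{S,i},y-\mathbf 1_S\rangle .$$
The vector $v_{S,i}$ is orthogonal to $\mathbf 1$, and its $i$-th entry is $3/4$.

A *type* is either a triple $\alpha=(S,i,j)$ with distinct $i,j\in S$, or a pair $\alpha=(S,i)$ with $S=\{i\}$. Define
$$\phi_\alpha(y,z)=A_{S,i}(y)+\tfrac1{100}\|z_i-\zeta(S)\|^2+\Lambda\big(\langle\zeta(S\setminus\{i\}),z_j\rangle-1\big), \tag{5.6}$$
where the last term is omitted for a pair.

A history $\nu$ with last block $i$ receives a type as follows.

- If $|S_\nu|\ge2$, its type is $(S_\nu,i,j)$, where $j$ is the preceding block.
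- If $S_\nu=\{i\}$ and the preceding sweep did not end with $i$, its type is $(\{i\},i)$.
- If $S_\nu=\{i\}$ and the preceding sweep ended with $j,i$, we call $\nu$ a *repetition*. It keeps the type $([q],i,j)$.

The next lemma shows that, at each prescribed point, the piece of its own type dominates all the others.

**Lemma 6.** *Let the history $\nu'$ have type $\alpha'$, and put $S'=S_{\nu'}$. Let $\alpha\ne\alpha'$ be a type beginning with $(S,i)$. Put*
$$\xi=\mathbf 1_{S'}-\mathbf 1_S,\qquad\bar\xi=\frac1{q-1}\sum_{l\ne i}\xi_l,\qquad V=\sum_{l\ne i}(\xi_l-\bar\xi)^2 .$$
*Then $\phi_{\alpha'}-\phi_\alpha\ge(1+V)/40$ at $x_{\nu'}$.*

*Proof.* Let $d=\xi_i-\bar\xi$. Since $\|\Pi\xi\|^2=V+\frac{q-1}qd^2$,
$$\mathcal E:=\psi(\mathbf 1_{S'})-A_{S,i}(\mathbf 1_{S'})=\frac V2+\frac{q-1}{2q}d^2-w_Sd. \tag{5.7}$$
For $S=[q]$ and $S'=\{i\}$, this equals $-\frac14-\frac1{2q}$.

We first bound $\phi_{\alpha'}$ from below. Its first term in (5.6) equals $\psi(\mathbf 1_{S'})$, except at a repetition, where it is at least $\psi(\mathbf 1_{S'})+1/4$. Its second term is nonnegative, and its third is at least $-1/100$ by (5.5).

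For $\phi_\alpha$, the second term is at most $4/100$ and the third is nonpositive. Say that there is a *mismatch* if $\alpha=(S,i,j)$ and block $j$ stores a subset of $S$ different from $S\setminus\{i\}$. In that case (5.3) and (5.5) bound the third term by $-49/100$. Writing $[\,\cdot\,]$ for an indicator, we obtain
$$\phi_{\alpha'}-\phi_\alpha\ge\mathcal E-\tfrac1{20}+\tfrac14[\text{repetition}]+\tfrac{49}{100}[\text{mismatch}]. \tag{5.8}$$
If $V=0$, then $d\in\{-2,-1,0,1\}$ because $\xi_i\in\{-1,0\}$. The following cases are therefore exhaustive.

1. **$V>0$.** The entries of $\xi$ are integers, so $V\ge\frac{q-2}{q-1}\ge\frac89$. Since $|w_S|\le\frac34$, minimizing (5.7) over $d$ gives $\mathcal E\ge\frac V2-\frac5{16}\ge\frac V8$. Finally, $\frac V8-\frac1{20}\ge\frac{1+V}{40}$.

2. **$V=0$ and $d\le-1$.** Since $w_S>-\frac14$, we have $\mathcal E\ge\frac9{20}-\frac14=\frac15$. The right-hand side of (5.8) is at least $0.15$.

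3. **$V=0$ and $d=1$.** Then $S=[q]$, $S'=\{i\}$ and $\mathcal E\ge-0.3$. Block $j$ was last visited in the preceding sweep. If it stored $[q]\setminus\{i\}$, that sweep would have ended with $j,i$, giving $\alpha'=\alpha$. There is therefore a mismatch, and (5.8) gives at least $0.14$.

4. **$V=0$ and $d=0$.** Since $S'$ is nonempty, $S'=S$ and $\mathcal E=0$. If $|S|=1$, then $\alpha'\ne\alpha$ forces a repetition, and (5.8) gives at least $0.2$. If $|S|\ge2$, block $j$ was visited in the current sweep and stores a subset of $S$. Storing $S\setminus\{i\}$ would give $\alpha'=\alpha$. There is therefore a mismatch, and (5.8) gives at least $0.44$. □

*Proof of Theorem 3.* For a type $\alpha$ beginning with $(S,i)$, define the convex function
$$G_\alpha(x)=-\gamma\sum_{l\ne i}u_l-\big(\sigma R^2+\tfrac34\mu\big)\sum_ly_l+\mu\,\phi_\alpha(y,z).$$
If $\nu$ has type $\alpha$, set $F_\nu=G_\alpha(x_\nu)$ and $g_\nu=\nabla G_\alpha(x_\nu)$. Gradients are taken with respect to the actual variables $(u,Ry,rz)$. We check the three conditions of Lemma 5.

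*Condition 1.* Suppose first that $\nu$ and $\nu'$ have the same type. Let $t\le2$ be the distance between their labels $z_i$. The left-hand side of (2.2) is $\mu t^2/100$, while
$$\|g_{\nu'}-g_\nu\|^p=\Big(\frac{\mu t}{50r}\Big)^p\le\gamma^p\Big(\frac t{50}\Big)^2\le\frac{\mu t^2}{100}.$$

Suppose next that their types $\alpha$ and $\alpha'$ differ. By convexity of $G_\alpha$, the equality $u=0$, and Lemma 6, the left-hand side of (2.2) is at least
$$G_{\alpha'}(x_{\nu'})-G_\alpha(x_{\nu'})\ge\frac{\mu(1+V)}{40}. \tag{5.9}$$
The vectors $v_{S,i}$ of the two types differ by at most $\sqrt V+5$. Indeed, $\|\Pi\xi\|\le\sqrt V+2$. If $\nu'$ is a repetition, replacing $S'$ by $[q]$ contributes at most $1$. Each of the two terms containing $w_S$ has norm at most $1$.

The $u$-parts of the gradients differ by at most $\sqrt2\gamma$. Each $z$-part has norm at most $(\mu/r)(\Lambda+1/25)\le1.01\gamma$. Moreover, $1+V\le q$ gives $\sqrt V\le P^\beta(1+V)^{1/p}$. Using $\mu/R=\gamma P^{-\beta}$, we conclude that
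$$\|g_{\nu'}-g_\nu\|\le3.5\gamma+\gamma P^{-\beta}(\sqrt V+5)\le10\gamma(1+V)^{1/p}.$$
Together with (5.9), the definition of $\mu$ and $p>2$, this proves (2.2).

*Condition 2.* In the last visited block $i$, the $u$-component of $g_\nu$ is zero. Its counter component is
$$\frac{-\sigma R^2-\frac34\mu+\frac34\mu}R=-\sigma R .$$
Let $z_i^-$ be the label before the step. By (5.4) and the definition of $\vartheta$, the label component is
$$\frac\mu{50r}\big(z_i-\zeta(S_\nu)\big)=-\sigma r(z_i-z_i^-).$$
This also holds at a repetition, because $\zeta([q])=\zeta(\{i\})$. Hence $U_i^Tg_\nu=-\sigma s$.

*Condition 3.* The $u$-part gives $\|g_\nu\|\ge\gamma\sqrt{q-1}>1$. By (5.1) and $\sigma\le P$,
$$\|g_\nu\|\le2+\sigma R\sqrt q+2\sqrt q\,\mu/R+2\gamma\le C .$$
At every prescribed point, the piece of its own type is at least $-1/100$. At $x^0$, it is at most $4/100$. Each sweep increases $\sum_ly_l$ by $q$. During $N$ sweeps, therefore,
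$$F_\emptyset-F_\nu\le Nq(\sigma R^2+\mu)+\mu\le CN\Big(\frac\sigma{P^2}+\frac1{P^{1+\beta}}\Big)+C .$$
For $\sigma\le P$, the expression in parentheses is at most $C/\Gamma(\tau)$. Lemma 5 applies with $E=\Gamma(\tau)$. □

### 5.3 The cyclic order

When the next block is known in advance, labels are unnecessary and the method can be made slower.

**Theorem 4.** *Let the block sizes be arbitrary, let $T\ge C$, and let every $\pi_k$ be the identity. For every $\sigma>0$ there is an instance with $k_\epsilon\ge c(\tau+P^{1+\beta})T$.*

*Proof.* Use one coordinate from each block, and put $a=3^p\gamma^{1/\beta}$. The ratio $\gamma/a$ is a constant times $P^{1+\beta}$, so Example 1 covers $\sigma>\gamma/a$.

Otherwise put $w=\gamma-\sigma a\in[0,\gamma]$. With indices taken modulo $q$, prescribe
$$x_t=a\sum_{l=1}^te_l,\qquad F_t=-\gamma at,\qquad g_t=-\gamma\mathbf 1+w(e_t-e_{t+1}).$$
If $t'\equiv t\pmod q$, both sides of (2.2) vanish. For any other pair, its left-hand side equals $wa$, and
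$$wa\ge(3w)^p\ge\|g_{t'}-g_t\|^p .$$
Also $\langle g_t,e_t\rangle=-\sigma a$ and $2\le\|g_t\|\le4$. The decrease per sweep is $q\gamma a\le CP^{-1-\beta}$. Apply Lemma 5 with $E=P^{1+\beta}$, noting that $\tau\le CP^{1+\beta}$ in this case. □

*Remark 3.* The method of [1] doubles $\sigma$ when a descent test fails. With $f=0$ and zero second-order matrices, this never happens. A sweep decreases $h$ by at least $\sigma\|x^{k,q}-x^k\|^2$, which passes test (3.3) of [1] whenever its stopping test has not been met. Hence Theorems 3 and 4 apply to that method and its reordered versions, for every initial parameter. Within the stated number of sweeps, it either continues or stops at a point with gradient norm greater than $\epsilon$.

### 5.4 Arbitrary sequences of subproblems

The last example removes the restrictions on the parameter, the matrices, the sampling rule and the block sizes.

**Theorem 5.** *Let the block sizes be arbitrary and let $T\ge C$. There is one instance on which every sequence of steps (3.1), with arbitrary blocks, parameters $\sigma_t>0$ and matrices $B_t\succeq0$, needs at least $cP^{1+\beta}T$ block steps to reach $\|\nabla h\|\le\epsilon$.*

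*Proof.* Let $u\in\mathbb R^q$ collect the first coordinates of the blocks. Put $x^0=0$ and $a=\gamma^{1/\beta}$. Using the smoothing of the maximum from [8], define
$$\mathcal W(u)=\max_{v\ge0,\ \langle\mathbf 1,v\rangle=1}\Big\{\langle v,u\rangle-\frac a2\|v\|^2\Big\},\qquad\Psi(u)=\gamma\big(2\mathcal W(u)-\langle\mathbf 1,u\rangle\big).$$
The gradient of $\mathcal W$ is the projection of $u/a$ onto the simplex. Consequently,
$$1<\gamma\sqrt{q-4}\le\|\nabla\Psi\|\le2,$$
$$\|\nabla\Psi(u)-\nabla\Psi(u')\|\le2\gamma\min\{2,\|u-u'\|/a\}\le4\|u-u'\|^\beta .$$

Let $\chi'(s)=\min\{1,\max\{0,s+\Delta\}\}$ and $\chi(0)=0$, and set $h=\chi\circ\Psi$. This function is convex and its gradient has Hölder constant at most $8$. Since $\Psi(0)\le0$, its initial gap is at most $\Delta$. Also $\nabla h=\nabla\Psi$ wherever $\Psi\ge1-\Delta$.

Suppose that a step increases $u_i$. Because $B_t+\sigma_tI$ is positive definite, the optimality condition gives $\partial h/\partial u_i<0$ at the new point. Hence $\partial_i\mathcal W<1/2$ there. But $\partial_i\mathcal W=1$ whenever $u_i\ge\max_{l\ne i}u_l+a$. Each step therefore increases $\max_lu_l$ by at most $a$.

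Since $\mathcal W(u)\ge\max_lu_l-a/2$, after $t$ steps we have
$$\Psi(u)\ge-\gamma a\big((q-2)t+1\big)\ge-2^p(t+1)P^{-1-\beta}.$$
For $t\le cP^{1+\beta}T$, this is at least $1-\Delta$. Hence $\|\nabla h\|>1$. □

The bound in Theorem 5 is the work of $c\,q^{(1-3\beta)/(2\beta)}T$ sweeps. For $\beta<1/3$, no choice of blocks, parameters or matrices in successive steps (3.1) removes the polynomial loss.

## 6 Conclusions

For sweeps with a constant regularization parameter and no second-order terms, a nonseparable convex term with a $\beta$-Hölder gradient costs a worst-case factor of order exactly $q^{(1-\beta)/(2\beta(1+\beta))}$. Random orders attain this factor, no other ordering improves it, and the cyclic order is polynomially worse. The lower bound holds for blocks of bounded size, in a dimension independent of $\epsilon$. In this setting, these results determine how much the random selection proposed in [1] can gain.

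The best parameter depends on the problem constants, and we have not given an adaptive rule that finds it. The exact exponent also remains open for scalar blocks, for sampling with replacement, and for varying parameters. Theorem 5 shows that these changes can improve the order of the bound in Theorem 2 with $\tau=P$ by at most a factor $q^{(1+3\beta)/(2+2\beta)}$.

## References

[1] V. Amaral. A partially derivative-free cyclic block coordinate descent method for nonseparable composite optimization. *Math. Model. Anal.*, **30**(3):535–552, 2025.

[2] V.S. Amaral, R. Andreani, L.D. Secchin and G.N. Silva. A flexible block coordinate descent method for unconstrained optimization under Hölder continuity. Preprint, Optimization Online, 2026.

[3] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, **274**(10):3003–3032, 2018.

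[4] C. Cartis, N.I.M. Gould and Ph.L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, **20**(6):2833–2852, 2010.

[5] F. Chorobura and I. Necoara. Random coordinate descent methods for nonseparable composite optimization. *SIAM J. Optim.*, **33**(3):2160–2190, 2023.

[6] D.H. Gutman and N. Ho-Nguyen. Cyclic coordinate descent in the Hölder smooth setting. *Oper. Res. Lett.*, 2022.

[7] L.F. Maia and D.H. Gutman. The randomized block coordinate descent method in the Hölder smooth setting. *Optim. Lett.*, 2024. arXiv:2403.08080.

[8] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, **103**(1):127–152, 2005.

[9] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, **185**:487–520, 2021.

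[10] A.B. Taylor, J.M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, **161**:307–345, 2017.

[11] J. Warga. Minimizing certain convex functions. *J. Soc. Indust. Appl. Math.*, **11**(3):588–593, 1963.
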